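# KERNEL RL WITHOUT OPTIMISTIC CLOSURE: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *On Kernel RL without Optimistic Closure* claims a regret bound for KOVI-Proj, an algorithm that projects optimistic value functions onto an RKHS ball. We show that the theorem is false as printed. KOVI-Proj has linear regret on a realizable three-state problem, and no algorithm attains the stated approximation term. We then give a short, self-contained proof of a corrected theorem under the same assumptions. The projection is replaced by a supremum over shifted elements of the ball that lie *below* the optimistic value. This backup is monotone, so optimism takes one line, and the probabilistic part needs only one rank-one identity and two scalar martingale bounds. We obtain the claimed rate in the number of episodes and the information gain, with horizon factor $H$ in place of $H^2$ and with the best possible approximation term.

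## 1 INTRODUCTION

Optimistic value iteration with kernels regresses on value functions computed from the same data. There are two established ways to handle this dependence: (i) cover the class of optimistic value functions (Yang et al., 2020), or (ii) assume *optimistic closure*, meaning that this class lies in a fixed RKHS ball (Chowdhury & Oliveira, 2023). Vakili (2024) suggested relaxing the second assumption.

The source paper (Anonymous, cited as [A]) proposes to enforce closure by projection. Its Theorem 5.1 asserts that, for $\rho\in(0,1]$ and with high probability, KOVI-Proj satisfies

$$R(T)\le\tilde{\mathcal O}\Big(H^2B\big(\sqrt\rho\,U+\tfrac{\sigma}{\sqrt\rho}\sqrt{\gamma(HT,\rho)}\big)\sqrt{T\gamma(HT,\rho)}\Big)+HT\varepsilon_B. \tag{1}$$

It also asserts that $R(T)=o(T)$ when $\varepsilon_B=0$ and $\gamma(n,\rho)=o(n)$.

**We do not prove this statement as printed, because it is false.** Section 7 shows that three changes are forced. The projection step must be altered, and the term $HT\varepsilon_B$ must grow to $2(H-1)T\varepsilon_B$. The term $\sqrt\rho\,U$ cannot be uniform in $\rho$. We replace it by $U$, which costs a constant when $\rho$ is fixed.

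Our starting point is that a function lying below the optimistic value $W$ has expectation at most that of $W$. So $W$ itself never needs to belong to the ball. The contributions are the following.

(1) **A short proof of the corrected theorem.** Theorem 5.1 gives regret $\tilde{\mathcal O}\big(HB(U+\kappa_\ell\sqrt{\gamma/\rho})\sqrt{T\gamma}\big)+2(H-1)T\varepsilon_B$ for $\rho\le1$, where $\kappa_\ell$ bounds the noise. Sections 3–5 contain the whole proof.

(2) **The remaining parts of the claim.** The same argument gives the constant $\sigma$ of (1) in place of $\kappa_\ell$, with a tripled approximation term (Theorem 5.3). It also gives no regret whenever the information gain is sublinear, using $\rho=\sqrt T$ (Corollary 5.4).

(3) **Counterexamples.** KOVI-Proj can have linear regret when $\varepsilon_B=0$, and no learner can improve the coefficient $2(H-1)$.

## 2 PROBLEM SETUP AND ASSUMPTIONS

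The model is that of [A]. An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, unknown transitions $P_h$, and known rewards $r_h:\mathcal Z\to[0,1]$ on $\mathcal Z=\mathcal S\times\mathcal A$. Write $[P_hV](z)=\mathbb E_{s'\sim P_h(\cdot|z)}V(s')$. In episode $t$ the learner follows a policy $\pi_t$ and visits $z_{h,t}=(s_{h,t},a_{h,t})$. Its regret is

$$R(T)=\sum_{t=1}^T\big(V_1^*-V_1^{\pi_t}\big)(s_{1,t}).$$

We write $\mathbb E_t$ for expectation given the history up to and including $s_{1,t}$. As usual, all maps are measurable, the RKHSs are separable, and greedy actions exist.

**The two kernels.** The kernels $k$ on $\mathcal Z$ and $\ell$ on $\mathcal S$ have feature maps $\psi$ and $\phi$, with $\|\psi\|\le\kappa_k$ and $\|\phi\|\le\kappa_\ell$. With $\operatorname{dist}$ denoting distance in the supremum norm, set

$$\mathcal B=\{V\in\mathcal H_\ell:\|V\|\le B\},\qquad \varepsilon_B=\max_{h\le H}\operatorname{dist}(V_h^*,\mathcal B).$$

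**Assumption 2.1** (Restricted Bellman embedding and noise model of [A]). *The embedding $\mu_h(z)=\mathbb E_{s'\sim P_h(\cdot|z)}\phi(s')$ equals $M_h\psi(z)$ for an operator with $\|M_h\|_{\rm HS}\le U$. Given $z$ and the past, the noise $\xi=\phi(s')-\mu_h(z)$ satisfies $\|\xi\|\le\kappa_\ell$ and $\mathbb E e^{\langle g,\xi\rangle}\le e^{\sigma^2\|g\|^2/2}$ for all $g\in\mathcal H_\ell$.*

The first condition is the bound $\|\mu_h\|_{\mathcal H_k\otimes\mathcal H_\ell}\le U$ in operator form.

**Ridge regression.** Fix a step $h$, omitted from the notation when convenient. Let $(z_i,s_i')$ be its $i$-th transition, with noise $\xi_i$ and feature $\psi_i=\psi(z_i)$. Writing $(u\otimes v)x=\langle v,x\rangle u$, put

$$\Lambda_n=\rho I+\sum_{i\le n}\psi_i\otimes\psi_i,\qquad \widehat\mu_n(z)=\Big(\sum_{i\le n}\phi(s_i')\otimes\psi_i\Big)\Lambda_n^{-1}\psi(z).$$

The kernel ridge predictor with labels $V(s_i')$, and its variance, are

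$$\widehat f_n^V(z)=\langle\widehat\mu_n(z),V\rangle,\qquad \sigma_n^2(z)=\rho\langle\psi(z),\Lambda_n^{-1}\psi(z)\rangle\le\kappa_k^2.$$

Let $w_i=\sigma_{i-1}^2(z_i)/\rho$, and let $K_n$ be the Gram matrix of $z_1,\dots,z_n$. Successive Schur complements give

$$\gamma_n:=\tfrac12\log\det(I+K_n/\rho)=\tfrac12\sum_{i\le n}\log(1+w_i). \tag{2}$$

The information gain $\gamma(n,\rho)$ is the supremum of $\gamma_n$ over all $n$-point designs. Throughout, $\delta\in(0,1)$ and $L=\log(2H/\delta)$.

## 3 A CONFIDENCE BOUND FOR THE WHOLE BALL

We follow one scalar quantity, as do Dani et al. (2008) and Chowdhury & Oliveira (2023). Define

$$S_n=-\rho M+\sum_{i\le n}\xi_i\otimes\psi_i,\qquad Z_n=\operatorname{tr}(S_n\Lambda_n^{-1}S_n^*).$$

Then $Z_0\le\rho U^2$. Since $\sum_{i\le n}\phi(s_i')\otimes\psi_i=M\Lambda_n+S_n$, Cauchy–Schwarz gives

$$\widehat\mu_n(z)-\mu(z)=S_n\Lambda_n^{-1}\psi(z),\qquad \|\widehat\mu_n(z)-\mu(z)\|\le\sqrt{Z_n/\rho}\;\sigma_n(z). \tag{3}$$

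**Proposition 3.1 (One-step identity).** *With $e_n=\widehat\mu_{n-1}(z_n)-\mu(z_n)$,*

$$Z_n-Z_{n-1}=\frac{w_n\|\xi_n\|^2+2\langle e_n,\xi_n\rangle-\|e_n\|^2}{1+w_n}.$$

*Proof.* Let $u=\Lambda_{n-1}^{-1}\psi_n$, so that $S_{n-1}u=e_n$ and $S_nu=e_n+w_n\xi_n$. The Sherman–Morrison formula $\Lambda_n^{-1}=\Lambda_{n-1}^{-1}-u\otimes u/(1+w_n)$ gives

$$Z_n=Z_{n-1}+2\langle e_n,\xi_n\rangle+w_n\|\xi_n\|^2-\frac{\|e_n+w_n\xi_n\|^2}{1+w_n}.$$

Expand the last square. ∎

**Lemma 3.2 (Uniform confidence).** *For each $h$, with probability at least $1-e^{-L}$, for all $n\ge0$, $z\in\mathcal Z$ and $V\in\mathcal B$,*

$$\big|\widehat f^V_{h,n}(z)-[P_hV](z)\big|\le\beta_{h,n}\sigma_{h,n}(z),\qquad \beta_{h,n}=B\sqrt{U^2+\tfrac2\rho\big(\kappa_\ell^2\gamma_{h,n}+\sigma^2L\big)}.$$

*Proof.* Put $g_n=e_n/(1+w_n)$ and $D_n=2\langle g_n,\xi_n\rangle-\|g_n\|^2$. Since $w/(1+w)\le\log(1+w)$, Proposition 3.1 yields

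$$Z_n-Z_{n-1}\le\kappa_\ell^2\log(1+w_n)+D_n.$$

The vector $g_n$ is determined before $s_n'$ is drawn. By Assumption 2.1, $\exp\big(\sum_{i\le n}D_i/(2\sigma^2)\big)$ is therefore a supermartingale.

Ville's inequality says that a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. Outside this event, $\sum_{i\le n}D_i\le2\sigma^2L$ for all $n$. (If $\sigma=0$, then $\xi_n=0$ and this holds almost surely.) Summing and using (2),

$$Z_n\le\rho U^2+2\kappa_\ell^2\gamma_n+2\sigma^2L.$$

Now apply (3) to $\widehat f_n^V(z)-[PV](z)=\langle\widehat\mu_n(z)-\mu(z),V\rangle$. ∎

## 4 ALGORITHM: KOVI-MIN (KERNEL-OPTIMISTIC VALUE ITERATION WITH MINORANTS)

In episode $t$, set $W_{H+1,t}=0$. For $h=H,\dots,1$, do the following.

1. **Bonus.** Let $b_{h,t}=\beta_{h,t-1}\sigma_{h,t-1}$.

2. **Minorant backup.** For a bounded function $W$ on $\mathcal S$, define
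$$[\widetilde P_{h,t}W](z)=\sup_{V\in\mathcal B}\Big\{\widehat f^V_{h,t-1}(z)+\inf_{\mathcal S}(W-V)\Big\}+b_{h,t}(z). \tag{4}$$

3. **Greedy step.** Let $Q_{h,t}=r_h+\widetilde P_{h,t}W_{h+1,t}$ and $W_{h,t}(s)=\max_aQ_{h,t}(s,a)$.

**Interaction.** The policy $\pi_t$ is greedy for the functions $Q_{h,t}$. All these functions are bounded, and the learner need not know $\varepsilon_B$.

**Lemma 4.1 (Sandwich).** *Omit the indices $h,t$, and suppose that $|\widehat f^V-PV|\le b$ for all $V\in\mathcal B$. Then, for all bounded $W$ and $G$,*

$$PG+\inf(W-G)-2\operatorname{dist}(G,\mathcal B)\;\le\;\widetilde PW\;\le\;PW+2b.$$

*Proof.* Let $V\in\mathcal B$. Since $V+\inf(W-V)\le W$,

$$\widehat f^V+\inf(W-V)\le PV+\inf(W-V)+b\le PW+b.$$

This proves the upper bound. For the lower bound, add the inequalities

$$\widehat f^V+b\ge PG-\|G-V\|_\infty,\qquad \inf(W-V)\ge\inf(W-G)-\|G-V\|_\infty,$$

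and take the supremum over $V$. ∎

## 5 REGRET ANALYSIS

**Theorem 5.1 (Regret without optimistic closure).** *Suppose Assumption 2.1 holds and $\rho>0$. Put $\Gamma=\max_h\gamma_{h,T}$, so that $\Gamma\le\gamma(T,\rho)\le\gamma(HT,\rho)$. With probability at least $1-\delta$, KOVI-Min satisfies*

$$R(T)\le2HB\sqrt{U^2+\tfrac2\rho\big(\kappa_\ell^2\Gamma+\sigma^2L\big)}\;\sqrt{(\rho+\kappa_k^2)\,T\,(2\Gamma+L)}\;+\;2(H-1)T\varepsilon_B.$$

*Proof.* **Good event.** Fix $h$ and let $x_t=w_t/(1+w_t)$. By the tower rule, $\prod_{t\le T}(1-x_t)/(1-\mathbb E_tx_t)$ has mean one. By (2) and $1-x\le e^{-x}$, this product is at least $\exp(\sum_t\mathbb E_tx_t-2\gamma_{h,T})$. Also $\sigma^2_{h,t-1}(z_{h,t})\le(\rho+\kappa_k^2)x_t$. Markov's inequality therefore gives, with probability at least $1-e^{-L}$,

$$\sum_{t\le T}\mathbb E_t\,\sigma_{h,t-1}^2(z_{h,t})\le(\rho+\kappa_k^2)(2\Gamma+L). \tag{5}$$

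With probability at least $1-2He^{-L}=1-\delta$, both (5) and Lemma 3.2 hold for every $h$. We work on this event.

**Optimism.** Fix $t$ and let $c_h=\inf(W_{h,t}-V_h^*)$. Apply the lower bound of Lemma 4.1 with $W=W_{h+1,t}$ and $G=V_{h+1}^*$. Adding $r_h$ and maximizing over actions gives

$$c_h\ge c_{h+1}-2\operatorname{dist}(V_{h+1}^*,\mathcal B).$$

Since $c_{H+1}=0$ and $V_{H+1}^*=0\in\mathcal B$, we get $V_1^*\le W_{1,t}+2(H-1)\varepsilon_B$.

**Telescoping.** At $z=(s,\pi_{h,t}(s))$, the upper bound of Lemma 4.1 gives

$$(W_{h,t}-V_h^{\pi_t})(s)\le\big[P_h(W_{h+1,t}-V_{h+1}^{\pi_t})\big](z)+2b_{h,t}(z).$$

Iterating over $h$, using optimism, and summing over $t$ yields

$$R(T)\le2\sum_{h\le H}\sum_{t\le T}\beta_{h,t-1}\,\mathbb E_t\,\sigma_{h,t-1}(z_{h,t})+2(H-1)T\varepsilon_B.$$

Use $\gamma_{h,t-1}\le\Gamma$ in $\beta_{h,t-1}$, then Cauchy–Schwarz and (5). ∎

**Remark 5.2** (The noise constant). No confidence bound for the whole ball can replace $\kappa_\ell$ by $\sigma$, as Lemma 3.2 of [A] does. Take $k\equiv1$, $\rho=1$, the linear kernel $\ell$, and $s'$ uniform on $\{\pm d^{-1/2}\}^d$. Then $U=0$ and $\sigma=d^{-1/2}$, but $\|\widehat\mu_1-\mu\|=1/2$ for every $d$.

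The *regret* bound can nevertheless have the dependence on $\sigma$ claimed in (1). The next two statements are proved in Appendix A.

**Theorem 5.3 (Dependence on $\sigma$ alone).** *Suppose Assumption 2.1 holds, and let $\gamma=\gamma(T,\rho)$ and $\bar\beta=B\sqrt{U^2+2\sigma^2(6\gamma+L)/\rho}$. There are finite sets $\mathcal V_h\subset\mathcal B$, determined by known quantities, with the following property. If step $h$ of KOVI-Min uses the class $\mathcal V_{h+1}$ and the multiplier $\bar\beta$, then with probability at least $1-\delta$,*

$$R(T)\le9H\bar\beta\sqrt{(\rho+\kappa_k^2)\,T\,(2\gamma+L)}+6(H-1)T\varepsilon_B.$$

For fixed $\rho$, a bound of order $\gamma\sqrt T$, such as (1), is sublinear only if $\gamma=o(\sqrt T)$. A larger ridge parameter recovers the no-regret conclusion of [A].

**Corollary 5.4 (No regret).** *Suppose in addition that $\varepsilon_B=0$ and $\gamma(n,\rho_0)=o(n)$ for some fixed $\rho_0>0$. With $\rho=\sqrt T$ and $\delta=1/T$, the bound of Theorem 5.1 is $o(T)$.*

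## 6 DISCUSSION AND COMPARISONS

**Versus projection.** The optimism step of [A] needs $\|V_h^*-V_{h,t}\|_\infty\le\varepsilon_B$ for the projected iterate $V_{h,t}$. Its Lemma D.2 obtains this by defining $\varepsilon_B$ with a supremum over the ball, whereas its Theorem 5.1 uses an infimum. With the supremum, taking $V=0$ shows that $R(T)\le T\varepsilon_B$ for every learner, so the bound is vacuous. Our proof never needs the iterates to be uniformly close to $V^*$. It also dispenses with the bias–noise decomposition, the Tikhonov projectors and the comparison of determinants across steps.

**Versus optimistic closure.** The closest earlier regret proof is that of Chowdhury & Oliveira (2023). Lemma 4.1 takes the place of their closure assumption. They control the potential $Z_n$ by Azuma–Hoeffding and obtain a squared radius of order $\gamma\log(t/\delta)$. Keeping the negative term in Proposition 3.1 gives order $\gamma+L$ from one application of Ville's inequality.

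**Computation and limitations.** The backup (4) is a convex program: maximize $\langle\widehat\mu(z),V\rangle+c$ subject to $\|V\|\le B$ and $V+c\le W$. One program is needed for each queried $z$. For finite $\mathcal S$ it has $|\mathcal S|+1$ variables. For infinite $\mathcal S$ it has infinitely many constraints, and we make no claim of efficiency. We also do not obtain the constant $\sigma$ and the sharp coefficient $2(H-1)$ in a single bound.

## 7 COUNTEREXAMPLES

KOVI-Proj acts greedily for $\widetilde Q_h=r_h+\widehat f_h^{V_{h+1}}+\beta\sigma_h$, where $\beta=B\sqrt\rho\,U$ when $\sigma=0$. Here $V_h$ is the $L^2(\nu)$-projection of $\widetilde V_h=\max_a\widetilde Q_h(\cdot,a)$ onto $\{V\in\mathcal B:0\le V\le H-h+1\}$. On a finite state space, the choices of $\nu$ proposed in [A] are the empirical state distribution at step $h$, the uniform distribution on the states seen there, and the uniform distribution on $\mathcal S$.

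**Proposition 7.1 (Projection fails under realizability).** *There is an instance of Assumption 2.1 with $H=2$, $\rho=1$, $\varepsilon_B=0$ and $\gamma(n,1)=\mathcal O(\log n)$ on which KOVI-Proj has $R(T)\ge(T-3)/10$ for every $T$. This holds for each of the three choices of $\nu$ and any tie-breaking.*

*Proof.* Let $\mathcal S=\mathcal A=\{o,x,y\}$, and start every episode at $o$. At step 1, action $a$ in state $o$ leads to state $a$. All other transitions lead to $o$. The only nonzero rewards are $r_1(o,o)=9/10$ and $r_2(x,\cdot)=1$. Thus $V_1^*=\mathbf 1_{\{o\}}$ and $V_2^*=\mathbf 1_{\{x\}}$.

Take $\ell(s,s')=\mathbf 1\{s=s'\}$, $k(z,z')=899\cdot\mathbf 1\{z=z'\}$ and $B=1$. Then

$$\varepsilon_B=0,\qquad\sigma=0,\qquad U=3/\sqrt{899},\qquad\gamma(n,1)\le\tfrac92\log(1+899n).$$

A pair visited $n$ times has bonus $3/\sqrt{1+899n}$, which equals $3$ for $n=0$ and $1/10$ for $n=1$. Its prediction is $899n/(1+899n)$ times the value of the next state.

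At step 1, an untried action scores at least $3$ and a tried one at most $2$. So the first three episodes try each action once.

Now suppose $x$ and $y$ have each been visited exactly once. Both have untried actions, so $(\widetilde V_2(x),\widetilde V_2(y))=(4,3)$. Also $\nu(x)=\nu(y)>0$. Given $V_2(o)$, the pair $(V_2(x),V_2(y))$ is the point nearest to $(4,3)$ in the disc of radius $q=\sqrt{1-V_2(o)^2}$. This point is $q(4/5,3/5)$, and it satisfies the range constraints.

Actions $x$ and $y$ therefore score at most $4/5+1/10=9/10$, while action $o$ scores strictly more. By induction, $o$ is played in every episode after the third, losing $1/10$ each time. ∎

**Remark 7.2** (Two natural repairs also fail). First, a larger bonus does not help. Redirect $(o,y)$ to $o$, take $\nu$ uniform on $\mathcal S$, and allow bonuses $c_{h,t}/\sqrt{1+899n}$ with $3\le c_{h,t}\le c$. Then $\widetilde V_2(y)\ge3$ always, and the learner always takes a least-tried action at $x$. After $3\lceil c^2/9\rceil$ visits to $x$, we have $\widetilde V_2(x)\le4$ and the bonus of $(o,x)$ is at most $1/10$. As above, $V_2(x)\le4/5$ and $x$ is abandoned. The regret is thus linear whenever $c=o(\sqrt T)$.

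Second, the replies appended to [A] propose replacing $\widehat f^{V_{h+1}}$ by $\sup_{V\in\mathcal B}\widehat f^V=B\|\widehat\mu\|$. In Proposition 7.1, this term lies in $[899/900,1]$ for every tried action. Again $o$ is played in every episode after the third.

**Proposition 7.3 (The approximation term is sharp).** *For every $H\ge2$, every $T$ and every learner, there is an instance with $k\equiv1$, $\ell\equiv1$, $U=1$, $B=H$, $\sigma=0$ and $\varepsilon_B=1/2$ on which, with probability at least $1/2$,*

$$R(T)\ge2(H-1)T\varepsilon_B-1.$$

*Consequently no learner satisfies (1) for $H\ge3$.*

*Proof.* Take $\mathcal S=\{0,1\}$, initial state $0$, rewards $r_h(s,a)=s$, and $N=2H^2T^2$ actions. At step $h$, one secret action leads to state $1$ and all others lead to $0$. Then $V_h^*(s)=s+H-h$. The ball consists of the constants in $[-H,H]$, so $\varepsilon_B=1/2$.

Draw the secret actions uniformly. Until it plays one, the learner sees only state $0$ and earns nothing. So it ever plays one with probability at most $HT/N$, and its expected total reward is at most $H^2T^2/N=1/2$.

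For some fixed choice of secrets, the nonnegative variable $(H-1)T-R(T)$ therefore has mean at most $1/2$. Markov's inequality gives the lower bound. Finally, $\gamma(n,1)=\frac12\log(1+n)$, so for fixed $H$ and $\rho=1$ the right side of (1) is $HT/2+\tilde{\mathcal O}(\sqrt T)$. ∎

**Remark 7.4** (The factor $\sqrt\rho$). Use the same MDP with $H=N=2$ and Kronecker kernels. Then $U=2$, $\sigma=0$, and $\varepsilon_B=0$ for $B=3$. For one of the two secrets, any learner loses at least $1/2$ in the first episode with probability at least $1/2$. Yet with $\rho=T^{-2}$ the right side of (1) tends to zero.

## REFERENCES

[A] Anonymous. On kernel RL without optimistic closure. Manuscript under double-blind review, with appended replies to reviewers.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. In *ACML*, PMLR, 2023. arXiv:2011.07881.

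V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

S. Dolecki and G. H. Greco. Niveloids. *Topological Methods in Nonlinear Analysis*, 5:1–22, 1995.

S. S. Du, S. M. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. In *ICML*, 2021.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

R. Oliveira. Sequential operator learning under dependent data. arXiv:2608.24426, 2026.

N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. In *COLT*, 2024.

S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. In *AISTATS*, 2021.

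J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. In *NeurIPS*, 2023.

Z. Yang, C. Jin, Z. Wang, M. Wang, and M. I. Jordan. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In *ICML*, 2020.

J.-J. Zhu, W. Jitkrittum, M. Diehl, and B. Schölkopf. Kernel distributionally robust optimization. In *AISTATS*, 2021.

## A PROOFS OF THEOREM 5.3 AND COROLLARY 5.4

Theorem 5.1 does not depend on this appendix.

**Lemma A.1 (A design with small variance).** *For every $n\ge1$ and $\rho>0$, some design of $j<n$ points has $\sup_z\sigma_j^2(z)\le\tau^2:=2(\rho+\kappa_k^2)\gamma(n,\rho)/n$.*

*Proof.* Otherwise we could choose $z_1,\dots,z_n$ in turn with $\sigma_{i-1}^2(z_i)>\tau^2$. But $\sigma_{i-1}^2(z_i)\le(\rho+\kappa_k^2)\log(1+w_i)$, so by (2) these terms sum to at most $n\tau^2$. ∎

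*Proof of Theorem 5.3.* **Step 1: A net.** Take the design of Lemma A.1 with $n=T$, and let $A=\Lambda_j/\rho$ and $\|f\|_A^2=\langle f,Af\rangle$. Then $A\succeq I$, $\det A\le e^{2\gamma}$, and $\|f\|_\infty\le\tau\|f\|_A$ on $\mathcal H_k$. Let $E$ be spanned by the eigenvectors of $A$ with eigenvalue above $2$. Its dimension $m$ satisfies $2^m\le e^{2\gamma}$.

Put $C=UB$. Let $\mathcal N$ be a maximal subset of $\{f\in E:\|f\|\le C\}$ whose pairwise $A$-distances exceed $C$. If $C=0$, this is $\{0\}$. Otherwise, the $A$-balls of radius $C/2$ in $E$ around its points are disjoint and lie in $\{\|f\|\le3C/2\}$. Comparing volumes gives $|\mathcal N|\le3^me^\gamma\le e^{5\gamma}$.

If $\|f\|\le C$, its component in $E^\perp$ has squared $A$-norm at most $2C^2$. Hence $\operatorname{dist}(f,\mathcal N)\le\eta:=\sqrt3\,C\tau$.

**Step 2: The classes.** Every bounded function has a nearest point in $\mathcal B$ in the supremum norm, because $\mathcal B$ is weakly compact and the distance is weakly lower semicontinuous. For each $f\in\mathcal N$, place in $\mathcal V_h$ one nearest point to $G_f=\max_a(r_h+f)(\cdot,a)$. Set $\mathcal V_{H+1}=\{0\}$.

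Choose $V\in\mathcal B$ within $\varepsilon_B$ of $V_{h+1}^*$. The function $P_hV=M_h^*V$ has $\mathcal H_k$-norm at most $C$, so some $f\in\mathcal N$ satisfies $\|G_f-V_h^*\|_\infty\le\varepsilon_B+\eta$. It follows that $\operatorname{dist}(G_f,\mathcal B)\le2\varepsilon_B+\eta$, and so

$$\operatorname{dist}(V_h^*,\mathcal V_h)\le3\varepsilon_B+2\eta.$$

**Step 3: Confidence.** Fix $h$ and $V\in\mathcal V_{h+1}$. Equation (3) and Proposition 3.1 apply equally to the real labels $V(s_i')$. In that case $Z_0\le\rho C^2$, and the noise $\xi_n$ is real and sub-Gaussian with variance proxy $v=B^2\sigma^2$. The identity becomes

$$Z_n-Z_{n-1}=\xi_n^2-\frac{(\xi_n-e_n)^2}{1+w_n}.$$

If $v=0$, then $Z_n\le Z_0$. Otherwise, a Gaussian integral gives

$$\frac{e^{(Z_n-Z_{n-1})/(2v)}}{\sqrt{1+w_n}}=\mathbb E_{g\sim N(e_n,\,vw_n)}\,e^{(2g\xi_n-g^2)/(2v)}.$$

The right side has conditional mean at most one, so $\exp\big((Z_n-Z_0)/(2v)-\gamma_n\big)$ is a supermartingale. Apply Ville's inequality at level $e^{5\gamma+L}$ and a union bound over $\mathcal V_{h+1}$. With probability at least $1-e^{-L}$, we get $Z_n\le\rho C^2+2v(6\gamma+L)$ for all $n\le T$ and $V\in\mathcal V_{h+1}$. By (3), $|\widehat f_{h,n}^V-P_hV|\le\bar\beta\sigma_{h,n}$ on this event.

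**Step 4: Regret.** Lemma 4.1 uses no property of the class beyond its confidence bound. The proof of Theorem 5.1 therefore gives

$$R(T)\le2H\bar\beta\sqrt{(\rho+\kappa_k^2)T(2\gamma+L)}+2(H-1)T(3\varepsilon_B+2\eta).$$

Since $C\le\bar\beta$ and $4\sqrt3<7$, we have $4T\eta\le7\bar\beta\sqrt{2(\rho+\kappa_k^2)T\gamma}$. ∎

*Proof of Corollary 5.4.* Fix $\tau>0$. Lemma A.1 at $\rho_0$ gives a design of some fixed size $m$ with $\sup_z\sigma_m(z)\le\tau$. The operator $\rho_0\Lambda_m^{-1}$ is the identity on the orthogonal complement of the span of its features. So every $\psi(z)$ lies within $\tau$ of that span.

Any $T$-point Gram matrix therefore splits as $K'+K''$, with both parts positive semidefinite and

$$\operatorname{rank}K'\le m,\qquad\|K'\|\le T\kappa_k^2,\qquad\operatorname{tr}K''\le T\tau^2.$$

Concavity of $\log\det$ gives

$$2\gamma(T,\sqrt T)\le m\log(1+\kappa_k^2\sqrt T)+\tau^2\sqrt T.$$

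As $\tau$ was arbitrary, $\gamma(T,\sqrt T)=o(\sqrt T)$. In Theorem 5.1 the first square root is then $\mathcal O(1)$ and the second is $o(T)$. ∎

## B REMARKS ON OTHER WORKS

**The backup.** The model, and the plan of controlling the whole ball through one embedding estimate, come from [A] and Chowdhury & Oliveira (2023). The supremum in (4) is the classical construction of a monotone functional that commutes with constants (Dolecki & Greco, 1995). Shifted RKHS majorants play the mirror-image role in the dual program of Zhu et al. (2021, Theorem 3.1). The replies in [A] suggest a supremum over the ball, but without the term $\inf(W-V)$. We know of no earlier use of (4) to remove optimistic closure.

**Other routes around closure.** Zanette et al. (2020) and Du et al. (2021) optimize jointly over all steps. The linear $Q^*/V^*$ model of the latter, for which they prove sample-complexity bounds, is close to the realizable case here. Hu & Simchi-Levi (2026) determine the minimax regret in a different model, with Sobolev rewards and transition densities.

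**Concentration and information gain.** The probabilistic tools above are known. Identity (2) and the greedy design argument are standard in kernel bandits (Srinivas et al., 2010), and (5) is a martingale Chernoff bound. The Gaussian integral in Appendix A is a one-step form of the method of mixtures (Abbasi-Yadkori et al., 2011). Oliveira (2026) proves self-normalized bounds for Hilbert-valued noise with trace-class variance proxies. Corollary 5.4 combines the growing ridge parameter of Whitehouse et al. (2023) with a Gram-matrix splitting in the manner of Vakili et al. (2021).
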